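Claude

*Autonomous unpublished manuscript*

Research Article

# Sharp Logarithmic Residual Exponents for a Viscosity Method for Variational Inequalities and the Split Equality Problem

Let $S=C\times Q$ and $G=[A,-B]$, with $\|G\|\le 1$, describe a split equality problem in real Hilbert spaces. Let $M$ be a $\beta$-inverse strongly monotone mapping whose variational inequality on $S$ shares a solution with this problem. Wu, Chen, and Shi approximate a common solution by $w_{n+1}=P_S[\alpha_n\gamma f(w_n)+(I-\alpha_nT)P_S(I-\gamma_nG^*G)P_S(w_n-\lambda_nMw_n)]$, assuming $\sum|\gamma_{n+1}-\gamma_n|<\infty$. We determine the cost of relaxing this to $\sum|\gamma_{n+1}-\gamma_n|^p<\infty$. Suppose that $\gamma_n\in[\gamma_-,\gamma_+]\subset(0,2)$, that $\lambda_n$ stays in a compact subset of $(0,2\beta)$, and that $\alpha_n$ and $|\lambda_{n+1}-\lambda_n|$ decay polynomially. For $p=1$ the residual of $w_n$ decays polynomially. For $p>1$ it is $O((\log n)^{-s})$ whenever

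$$s<\kappa_p=\frac{1}{\log\min\{p,2\}}\log\frac{\sqrt q+1}{\sqrt q-1},\qquad q=\frac{\gamma_+(2-\gamma_-)}{\gamma_-(2-\gamma_+)}>1.$$

For every $s>\kappa_p$ this estimate fails in a linear example on $\ell^2$, with $\lambda_n$ constant and close to $2\beta$. With no condition on the variation of $\gamma_n$, the best exponent is $\kappa_2$. Logarithmically slow examples exist for every constant $\lambda_n=\lambda\in(0,2\beta)$. Their exponent is optimal among unconstrained problems when $\lambda\ge\beta$ and $1<p\le2$.

## 1. Introduction and Preliminaries

All Hilbert spaces below are real. Let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty, closed, and convex, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded and linear. Moudafi's split equality problem (SEP) [1] asks for $x\in C$ and $y\in Q$ with $Ax=By$. It extends the split feasibility problem of Censor and Elfving [2]. With $H=H_1\times H_2$, $S=C\times Q$, and $G=[A,-B]$, its solution set is $\Gamma=S\cap\ker G$. We rescale so that $\|G\|\le1$ and write $P_S$ for the metric projection.

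The other data are as follows. The mapping $M:H\to H$ is $\beta$-inverse strongly monotone:
$$\langle Mz-Mz',z-z'\rangle\ge\beta\|Mz-Mz'\|^2.$$
We put $\mathrm{VI}(S,M)=\{u\in S:\langle Mu,w-u\rangle\ge0\ \text{for all } w\in S\}$ and assume $\Omega=\Gamma\cap \mathrm{VI}(S,M)\neq\emptyset$. The mapping $f$ is a contraction with coefficient $\alpha\in(0,1)$, the bounded linear operator $T$ satisfies $\langle Tw,w\rangle\ge\bar\gamma\|w\|^2$, and $0<\gamma<\bar\gamma/\alpha$. The residual
$$r(w)=\|Gw\|+\|w-P_S(w-\beta Mw)\|$$
vanishes exactly on $\Omega$.

Wu, Chen, and Shi [3] study the method
$$w_{n+1}=P_S\big[\alpha_n\gamma f(w_n)+(I-\alpha_nT)R_nJ_{\lambda_n}w_n\big],\tag{1}$$
where $R_n=P_S(I-\gamma_nG^*G)$ and $J_\lambda=P_S(I-\lambda M)$. Their strong convergence theorem [3, Theorem 6] assumes that $\alpha_n\to0$, that $\sum\alpha_n=\infty$, and that all three parameter sequences have bounded variation. It needs two adjustments. The variational inequality for $T-\gamma f$ holds over $\Omega$ rather than $S$. Also, $\gamma_n$ cannot tend to zero arbitrarily fast; see Sulaver [4, Proposition 5.5]. We keep the step sizes away from the endpoints and assume
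$$\begin{gathered}\gamma_n\in[\gamma_-,\gamma_+],\quad 0<\gamma_-<\gamma_+<2,\qquad \lambda_n\in[\lambda_-,\lambda_+]\subset(0,2\beta),\\ \alpha_n\in(0,1),\qquad \alpha_n+|\lambda_{n+1}-\lambda_n|=O(n^{-\theta})\quad\text{for some }\theta\in(0,1].\end{gathered}\tag{2}$$

For averaged mappings, variation conditions are known to be unnecessary for strong convergence of methods of this type; see Suzuki [5] and Aoyama and Kimura [6]. These results give no rate. Polynomial rates of asymptotic regularity are known for constant or regularly chosen step sizes [7–9], and for Krasnosel'skii–Mann iterations with sufficiently fast decaying errors [10]. This leaves the question of whether bounded variation matters for the rate.

We answer this question for the Landweber steps $\gamma_n$. For $1\le p<\infty$ consider
$$\sum_{n}|\gamma_{n+1}-\gamma_n|^p<\infty,\tag{$V_p$}$$
and let $(V_\infty)$ be the empty condition. The hypothesis of [3] is $(V_1)$. For $0<\lambda\le2\beta$ and $1<p\le\infty$ define
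$$q_\lambda=\frac{1/\gamma_--1+\beta/\lambda}{1/\gamma_+-1+\beta/\lambda},\qquad \rho_\lambda=\frac{\sqrt{q_\lambda}-1}{\sqrt{q_\lambda}+1},\qquad \kappa_p(\lambda)=\frac{\log(1/\rho_\lambda)}{\log\min\{p,2\}},\tag{3}$$
and let $\kappa_p=\kappa_p(2\beta)$. Under (2), we show that $(V_1)$ gives a polynomial rate for $r(w_n)$. For each $p>1$ the guaranteed rate drops to a power of $\log n$, with critical exponent exactly $\kappa_p$. For example, if $\gamma_n$ varies freely in $[1/2,3/2]$, the critical rate is $1/\log n$.

In our example, a suitable $M$ and a coded sequence of step sizes compress a residual spread over $L$ iterations into about $L^{1/\min\{p,2\}}$ iterations. This multiplies its $\ell^2$ norm by about $\rho_\lambda$, and it can be repeated on the order of $\log\log n$ times. The upper bound shows that no problem achieves a factor better than $\rho_{2\beta}$.

Several tools are borrowed. The code is a Golay–Rudin–Shapiro pair [11, 12], whose use for pulse compression is classical [13]. The variables (17) are the wave variables of passive network theory [14]. Iterating about a geometric mean reference value is an idea of Eyre and Milton [15].

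We write $X\lesssim Y$ if $X\le KY$ with $K$ independent of the running indices, and $X\asymp Y$ if $X\lesssim Y\lesssim X$. The positive constants $K$ and $c$ may change from line to line. Five lemmas prepare the proofs, of which the first two are standard.

**Lemma 1.** *For $0<\lambda<2\beta$,*
$$\|J_\lambda z-J_\lambda z'\|^2\le\|z-z'\|^2-\nu\|(z-J_\lambda z)-(z'-J_\lambda z')\|^2\tag{4}$$
*with $\nu=1-\lambda/(2\beta)$. If $S=H$, one may take $\nu=2\beta/\lambda-1$. Moreover, for $\lambda'>0$,*
$$\|J_{\lambda'}z-J_\lambda z\|\le|1-\lambda'/\lambda|\,\|z-J_\lambda z\|.\tag{5}$$

*Proof.* Expanding the square gives the case $S=H$. The projection $P_S$ is firmly nonexpansive, that is, it satisfies (4) with constant $1$. By the Cauchy–Schwarz inequality, reciprocals of these constants add under composition. For (5), note that $v=J_\lambda z$ satisfies $v=P_S(v+(\lambda'/\lambda)(z-v)-\lambda'Mz)$. $\square$

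**Lemma 2** (see [16]). *Let $X_k$ be the time of the $k$th success in independent trials with success probability $\mu$. For $\Delta>0$,*
$$\Pr(|X_k-k/\mu|>\Delta)\le2\exp\Big(-\frac{2\mu^2\Delta^2}{k/\mu+\Delta}\Big).$$

This is Hoeffding's inequality for the number of successes in $\lfloor k/\mu\pm\Delta\rfloor$ trials.

The next lemma concerns errors that enter quadratically. For last-iterate bounds in the related setting of stochastic noise, see [17].

**Lemma 3.** *Let $0<c,\eta\le1/2$. Let $\{z_j\}_{j\ge0}$ be a sequence of diameter at most $K$ in a Hilbert space, and put $d_j=z_{j+1}-z_j$. Suppose that $\|d_0\|\le\eta$ and*
$$\|z_{i+1}-z_{j+1}\|^2+c\|d_i-d_j\|^2\le\|z_i-z_j\|^2+\eta^2\qquad(i,j\ge0).\tag{6}$$
*Then $\sup_j\|d_j\|^2\lesssim\eta^2\log(1/\eta)$, with a constant depending only on $c$ and $K$.*

*Proof.* By (6), $\|z_{j+1}-z_1\|\le\|z_j-z_0\|+\eta$, so $\|z_j-z_0\|\le2j\eta$. For $h\ge1$ put $u_j=z_{j+h}-z_j$ and $W_h=h^{-2}\sup_j\|u_j\|^2$. Then $\|u_j\|\le6h\eta$ for $j<h$. Adding $h$ consecutive instances of (6) and using the Cauchy–Schwarz inequality gives
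$$\|u_{j+h}\|^2+\frac ch\|u_{j+h}-u_j\|^2\le\|u_j\|^2+h\eta^2.$$
By the parallelogram law, $\|u_{j+h}-u_j\|^2\ge2\|u_{j+h}\|^2+2\|u_j\|^2-4h^2W_{2h}$. Hence
$$\Big(1+\frac{2c}h\Big)\|u_{j+h}\|^2\le\Big(1-\frac{2c}h\Big)\|u_j\|^2+\frac{4c}h\,h^2\Big(W_{2h}+\frac{\eta^2}{4c}\Big).$$
Induction on $j$ yields $W_h\le\max\{36\eta^2,\,W_{2h}+\eta^2/(4c)\}$. Apply this for $h=1,2,\dots,2^{m-1}$, where $m=\lceil\log_2(1/\eta)\rceil$, and use $W_{2^m}\le K^2\eta^2$. $\square$

For a sequence $\psi$ indexed by $\mathbb Z$, put $(\delta_h\psi)_j=\psi_{j+h}-\psi_j$. Products of sequences are taken termwise.

**Lemma 4.** *Let $1\le p\le2$, $0<\rho<1$, and $N\ge3$. Let $\psi\in\ell^2(\mathbb Z;H_3)$ with $\|\psi\|_2\le K$, let $\sigma:\mathbb Z\to[-\rho,\rho]$, and put $V=\|\delta_1\sigma\|_p$. Suppose that*
$$\|\delta_h\psi\|_2\le\|\delta_h(\sigma\psi)\|_2+K\|(\delta_1\sigma)\psi\|_2+Kh^{3/2}N^{-1/2}\qquad(h\ge1).\tag{7}$$

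*(a) If $p=1$ and $V$ is small enough, then $\|\psi\|_\infty\lesssim N^{-1/7}$.*

*(b) If $p>1$, $s<\log(1/\rho)/\log p$, and $V$ is small enough, then $\|\psi\|_\infty\lesssim(\log N)^{-s}$.*

*The constants and the threshold for $V$ depend only on $K,\rho,p,s$.*

*Proof.* We assume $V\le1$. The product rule gives, for any $\psi$,
$$\|\delta_h(\sigma\psi)\|_2\le\rho\|\delta_h\psi\|_2+\|(\delta_h\sigma)\psi\|_2.\tag{8}$$

(a) Let $m(h)=h^{-1/2}\sup_I\|\psi\|_{\ell^2(I)}$, where $I$ ranges over intervals of $h$ integers. Then
$$\|(\delta_h\sigma)\psi\|_2^2\le V\sum_i|\sigma_{i+1}-\sigma_i|\sum_{j=i-h+1}^{i}\|\psi_j\|^2\le V^2h\,m(h)^2.$$
Also $\|(\delta_1\sigma)\psi\|_2\le V\|\psi\|_\infty\le V\sqrt h\,m(h)$. So (7) and (8) give
$$h^{-1/2}\|\delta_h\psi\|_2\le K_1\big(Vm(h)+hN^{-1/2}\big).$$
The norms of $\psi$ on $I$ and on $I+h$ differ by at most $\|\delta_h\psi\|_2$, and the smaller is at most $\sqrt h\,m(2h)$. Therefore
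$$(1-K_1V)\,m(h)\le m(2h)+K_1hN^{-1/2}.$$
Iterate from $h=1$ up to the largest power of two $h_*\le N^{1/3}$, and use $m(h_*)\le Kh_*^{-1/2}$. The result is $\|\psi\|_\infty\lesssim(1-K_1V)^{-\log_2h_*}N^{-1/6}$, which proves (a).

(b) Let $(\Lambda_h\psi)_j=h^{-1}\sum_{i=0}^{h-1}\psi_{j+i}$, and define a seminorm by
$$[\psi]_h^2=\|\psi\|_2^2-\|\Lambda_h\psi\|_2^2=\sum_{i=1}^{h-1}\frac{h-i}{h^2}\|\delta_i\psi\|_2^2.$$
Put $\bar\psi=\Lambda_h^*\Lambda_h\psi$. Then
$$\|\psi-\bar\psi\|_2\le[\psi]_h,\qquad\|\bar\psi\|_\infty\le Kh^{-1/2},\qquad\|\delta_i\bar\psi\|_2\le2Ki/h,\tag{9}$$
where the first inequality follows from $0\le I-\Lambda_h^*\Lambda_h\le I$.

Let $1\le l\le h\le N^{1/4}$. Since $\|\delta_i\sigma\|_2^2\le2\|\delta_i\sigma\|_p^p\le2i^p$, (8) and (9) give $\|\delta_i(\sigma\bar\psi)\|_2\lesssim(l^p/h)^{1/2}$ for $i\le l$. Splitting $\psi=(\psi-\bar\psi)+\bar\psi$, we obtain
$$[\sigma\psi]_l\le\rho[\psi]_h+O\big((l^p/h)^{1/2}\big),\qquad\|(\delta_1\sigma)\psi\|_2\le V[\psi]_h+Kh^{-1/2}.$$
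Moreover, $l^{3/2}N^{-1/2}\le h^{-1/2}$. Minkowski's inequality and (7) now give
$$[\psi]_l\le(\rho+KV)[\psi]_h+O\big((l^p/h)^{1/2}\big).\tag{10}$$

Fix $p_1>p$ and $0<\varepsilon<1$, and put
$$h_i=\lfloor N^{p_1^{-i}/4}\rfloor,\qquad k=\Big\lfloor\frac{(1-\varepsilon)\log\log N}{\log p_1}\Big\rfloor.\tag{11}$$
Apply (10) with $(l,h)=(h_{i+1},h_i)$ for $i<k$, and then apply (9) with $h=h_k$. Each error term is $O(e^{-c(\log N)^\varepsilon})$. If $\rho+KV<1$, it follows that
$$\|\psi\|_\infty\lesssim(\rho+KV)^k+e^{-c(\log N)^\varepsilon}.$$
Taking $p_1-p$, $\varepsilon$, and $V$ small proves (b). $\square$

The last lemma supplies the building block of the example. Fix $\lambda\in(0,2\beta)$ and put $\mu=\lambda/(2\beta)$. A *network* consists of a finite-dimensional Euclidean space $E$, an orthogonal projection $\Pi$ on $E$, and a linear map $U:E\oplus\mathbb R^d\to E\oplus\mathbb R^{d'}$ with $\|U\|\le1$. Given step sizes $\gamma_j\in[\gamma_-,\gamma_+]$, it turns an input $\{a_j\}$ into an output $\{b_j\}$ by
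$$\xi_0=0,\qquad(\xi_j',b_j)=U(\xi_j,a_j),\qquad\xi_{j+1}=(I-\gamma_j\Pi)\big((1-\mu)\xi_j+\mu\xi_j'\big).\tag{12}$$
Inputs and outputs vanish for $j<0$. Series and parallel connections of networks are networks, because products and direct sums of maps of norm at most one have norm at most one. A matrix of norm at most one is a network with $E=\{0\}$. We use the same symbol for a network and its input–output map.

**Lemma 5.** *Let $0<\varepsilon<1/14$, let $m\ge1/\varepsilon$ be an integer, and let $N$ be a power of two. There are a network $\mathcal C$ with scalar input and output, and values $\gamma^{(0)},\dots,\gamma^{(2N-1)}\in\{\gamma_-,\gamma_+\}$, with the following property. For a starting time $\tau\ge0$ put $\ell=m/\mu$ and*
$$I_i^d=\mathbb Z\cap[\tau+(i+d\varepsilon)\ell,\ \tau+(i+1-d\varepsilon)\ell].$$
*Suppose that $\gamma_j=\gamma^{(i)}$ on $I_i^1$ for $0\le i<2N$. Suppose also that $\|a\|_\infty\le1$ and that $|a_j-\bar a_i|\le\eta$ on $I_i^0$ for $0\le i<N$, with real numbers $\bar a_i$. Then*
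$$\Big|(\mathcal Ca)_j-\frac{\rho_\lambda}{\sqrt N}\sum_{i=0}^{N-1}\bar a_i\Big|\le K\sqrt N\,(\eta+e^{-cm/N})\qquad(j\in I_{2N}^3),\tag{13}$$
*where $K$ and $c$ depend only on $\mu,\varepsilon,\gamma_\pm$.*

*Proof.* Write $\approx$ for equality up to $O(\eta+e^{-cm/N})$. Note that $|\bar a_i|\le1+\eta$.

First, we construct a delay. Let $D$ be the network with $E=\mathbb R$, $\Pi=0$, and $U(\xi,a)=(a,\xi)$. Then $(Da)_j=\sum_{i\ge1}\mu(1-\mu)^{i-1}a_{j-i}$, so $(D^ka)_j=\mathbb E\,a_{j-X_k}$. Put $Z=D^m$. Lemma 2 with $\Delta=\varepsilon\ell$ gives the following rule.

(D) If $\|a'\|_\infty\lesssim1$ and $a'\approx\bar a$ on $I_i^d$, then $Z^la'\approx\bar a$ on $I_{i+l}^{d+1}$ for $1\le l\le2N$.

Next, we construct a switch. Let $W$ be the network with $E=\mathbb R$, $\Pi=1$, and
$$U(\xi,a)=(\xi\cos\phi+a\sin\phi,\ \xi\sin\phi-a\cos\phi).$$
For constant input $a$ and constant step size $\gamma_\pm$, the stationary state of (12) satisfies $\xi=\chi_\pm\xi'$, where
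$$\chi_\pm=\frac{\mu(1-\gamma_\pm)}{1-(1-\mu)(1-\gamma_\pm)},\qquad\frac{1+\chi_\pm}{1-\chi_\pm}=2\mu\Big(\frac1{\gamma_\pm}-1+\frac\beta\lambda\Big)>0.$$
The stationary output is $a(\chi_\pm-\cos\phi)/(1-\chi_\pm\cos\phi)$. Write $\chi_\pm=\tanh x_\pm$, so that $x_--x_+=\frac12\log q_\lambda$, and choose $\cos\phi=\tanh\frac{x_-+x_+}2$. Since $\tanh(\frac14\log q_\lambda)=\rho_\lambda$, the stationary output is $\rho_\lambda a$ for $\gamma_-$ and $-\rho_\lambda a$ for $\gamma_+$. For every admissible step size, the coefficient of $\xi_j$ in the state recursion has modulus at most $\max|1-\gamma_\pm|<1$. This gives a second rule.

(W) If $\|a'\|_\infty\lesssim1$, then $\|Wa'\|_\infty\lesssim1$. If also $a'\approx\bar a$ on $I_i^1$, then $Wa'\approx\pm\rho_\lambda\bar a$ on $I_i^2$ when $\gamma^{(i)}=\gamma_\mp$.

Finally, define the Rudin–Shapiro polynomials by $(F_0,\widetilde F_0)=(1,1)$ and
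$$(F_{i+1},\widetilde F_{i+1})=(F_i,\widetilde F_i)\begin{pmatrix}1&0\\0&z^{2^i}\end{pmatrix}\begin{pmatrix}1&1\\1&-1\end{pmatrix}.$$
At $i=\log_2N$ they have the form $F=\sum_{l<N}\sigma_lz^l$ and $\widetilde F=\sum_{l<N}\tilde\sigma_lz^l$, with coefficients $\pm1$. The recursion writes $(2N)^{-1/2}(F(Z),\widetilde F(Z))$ as a product of a unit row, delays, and orthogonal matrices. It is therefore a network. Splitting the input by $a\mapsto(a,a)/\sqrt2$ shows that
$$\mathcal C=\frac1{2\sqrt N}\,Z\big[F(Z)Z^NW+\widetilde F(Z)WZ^N\big]$$
is a network too.

For $0\le l<N$ and $i=N-1-l$, choose $\gamma^{(i)}$ and $\gamma^{(N+i)}$ to produce the signs $\sigma_l$ and $\tilde\sigma_l$ in (W). The two rules give $Wa\approx\sigma_l\rho_\lambda\bar a_i$ on $I_i^2$ and $WZ^Na\approx\tilde\sigma_l\rho_\lambda\bar a_i$ on $I_{N+i}^2$. By (D), on $I_{2N}^3$ we have
$$\sigma_lZ^{N+1+l}Wa\approx\rho_\lambda\bar a_i,\qquad\tilde\sigma_lZ^{1+l}WZ^Na\approx\rho_\lambda\bar a_i.$$
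Adding these $2N$ relations proves (13). $\square$

## 2. Main Results

**Theorem 6.** *Let $0<\gamma_-<\gamma_+<2$, $0<\lambda<2\beta$, $1<p\le\infty$, and $s>\kappa_p(\lambda)$. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\asymp(n+1)^{-\theta}$ with $0<\theta\le1$. Take*
$$C=Q=H_1=H_2=H_3=\ell^2,\quad A=B=I/\sqrt2,\quad T=I,\quad\gamma=1,\quad\lambda_n=\lambda.$$
*There are a linear $\beta$-inverse strongly monotone $M$, a vector $u$, and step sizes $\gamma_n\in[\gamma_-,\gamma_+]$ satisfying $(V_p)$, such that the sequence (1) with $f\equiv u$ and $w_0=u$ satisfies*
$$\limsup_{n\to\infty}\,(\log n)^s\|Gw_n\|=\infty.$$

*Proof.* We may assume $p\le2$, since $(V_2)$ implies $(V_p)$ for $p>2$. Choose $1<p_1<p$ and $0<\varepsilon<1/14$ so that $\rho_1=\rho_\lambda\sqrt{1-7\varepsilon}$ satisfies $\rho_1p_1^s>1$.

First, we fix the scales. Let $m_0$ be a large integer. Given $m_i$, let $N_i$ be the largest power of two not exceeding $m_i^{p_1-1}$, and put $m_{i+1}=\lceil N_im_i/(1-6\varepsilon)\rceil$. Then
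$$(1-7\varepsilon)m_{i+1}\le N_im_i\le(1-6\varepsilon)m_{i+1}.\tag{14}$$
In particular $|\log m_{i+1}-p_1\log m_i|\le\log2$, so $\log m_i\asymp p_1^i$. Let $\mathcal C_i$ be the network of Lemma 5 for $(m_i,N_i)$, and let $\ell_i=m_i/\mu$.

Next, we build one finite-dimensional block for each large $k$. Put
$$L=m_{k+1},\qquad n_k=\lceil L^{1/\theta}\rceil,\qquad k'=\lfloor\tfrac12\log_{p_1}k\rfloor,$$
so that $\log m_{k'}\asymp\sqrt k$. Connect the following in series:

- a source with no input, $E=\mathbb R$, $\Pi=0$, and $U\xi=((1-1/L)\xi,\ L^{-1/2}\xi)$;
- the networks $\mathcal C_k,\mathcal C_{k-1},\dots,\mathcal C_{k'}$, in this order;
- a sink with no output, $E=\mathbb R$, $\Pi=1$, and $U(\xi,a)=a$.

The result is a space $E_k$, an orthogonal projection $\Pi_k$, and a map $U_k:E_k\to E_k$ of norm at most one. Let $u_k$ be the unit vector of the source.

Give $\mathcal C_i$ the starting time $\tau_i$, where $\tau_k=n_k$ and $\tau_{i-1}=\tau_i+(2N_i+3\varepsilon)\ell_i$. By (14), the $N_{i-1}$ input intervals of $\mathcal C_{i-1}$ lie in the output interval $I_{2N_i}^3$ of $\mathcal C_i$. All intervals of the block lie in a window $[n_k,n_k^*)$, with $n_k^*$ an integer and $n_k^*-n_k\lesssim L\le n_k$. Since $n_{k+1}/n_k\to\infty$, these windows are disjoint for $k\ge k_0$.

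We now define the step sizes. Choose $\gamma_*\in\{\gamma_-,\gamma_+\}$ with $\gamma_*\ne1$. Divide $[\tau_i,\tau_i+2N_i\ell_i]$ into $2N_i$ intervals of length $\ell_i$. On each one use the value prescribed by Lemma 5, except in the two margins of length $\varepsilon\ell_i$, where we interpolate linearly to $\gamma_*$ at the endpoints. At all remaining times use $\gamma_*$. The contribution of $\mathcal C_i$ to the sum in $(V_p)$ is $O(N_im_i^{1-p})=O(m_i^{p_1-p})$. Thus block $k$ contributes $O(ke^{-c\sqrt k})$, and $(V_p)$ holds.

Next, we follow the iteration
$$w_0=u_k,\qquad w_{j+1}=\alpha_ju_k+(1-\alpha_j)(I-\gamma_j\Pi_k)\big((1-\mu)I+\mu U_k\big)w_j\tag{15}$$
in $E_k$. We have $\|w_j\|\le1$. The source coordinate obeys
$$x_0=1,\qquad x_{j+1}=\alpha_j+(1-\alpha_j)(1-\mu/L)x_j.$$
Since $\alpha_j\ge c/L$ for $j\le n_k^*$, induction gives $c/(1+c)\le x_j\le1$ up to that time.

Put $\pi_j=\prod_{i=j}^{n_k^*-1}(1-\alpha_i)$. For $j\le n_k^*$, the coordinates of $\pi_jw_j$ outside the source obey (12), and $\mathcal C_k$ receives the input $a_j=L^{-1/2}\pi_jx_j$. Each signal between consecutive networks is the image of $\pi_jw_j$ under a map of norm at most one, so its modulus is at most one. Later times do not affect the outputs that we use.

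On the window we have $\alpha_j\lesssim1/L$. Hence $\pi_j\asymp1$, $a_j\asymp L^{-1/2}$, and $|a_{j+1}-a_j|\lesssim L^{-3/2}$ there. Lemma 5 therefore applies to $\mathcal C_k$, with numbers $\bar a_i$ of mean $Y_{k+1}\asymp L^{-1/2}$ and with error $\eta_{k+1}\lesssim Y_{k+1}/N_k$. Applying it successively shows that the output of $\mathcal C_i$, on its output interval, is within $\eta_i$ of $Y_i$, where
$$Y_i=\rho_\lambda\sqrt{N_i}\,Y_{i+1},\qquad\eta_i=K\sqrt{N_i}\,\big(\eta_{i+1}+e^{-cm_i^{2-p_1}}\big).$$
By (14), $Y_i\gtrsim\rho_1^{k+1-i}m_i^{-1/2}$. In particular $1/Y_{i+1}\lesssim\rho_1^{-k}m_i$. Dividing the two recursions gives
$$\frac{\eta_{k'}}{Y_{k'}}\le K_1^k\Big(\frac1{N_k}+\max_{i\ge k'}m_ie^{-cm_i^{2-p_1}}\Big)\longrightarrow0,$$
because $\log N_k\asymp p_1^k$, $\log m_{k'}\asymp\sqrt k$, and $p_1<2$.

Thus the sink receives an input $b_j\ge Y_{k'}/2$ at a time $j$ with $\gamma_j=\gamma_*$. Its equation is $\xi_{j+1}=(1-\gamma_*)((1-\mu)\xi_j+\mu b_j)$, so $\max\{|\xi_j|,|\xi_{j+1}|\}\gtrsim Y_{k'}$. Since all $\pi_j\le1$, there is a time $j_k\in[n_k,n_k^*]$ with
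$$\|\Pi_kw_{j_k}\|\ge\rho_1^ke^{-K\sqrt k},\qquad\log j_k\asymp p_1^k.$$

Finally, let $U$ and $\Pi$ be the direct sums of $U_k$ and $\Pi_k$ over $k\ge k_0$. Put $u=\bigoplus k^{-1}u_k$ and $M=(I-U)/(2\beta)$. Since $\|U\|\le1$, $M$ is $\beta$-inverse strongly monotone. The range and kernel of $\Pi$ are separable and infinite-dimensional. We may therefore identify $\bigoplus E_k$ isometrically with $\ell^2\times\ell^2$ so that $\Pi=G^*G$, where $G(x,y)=(x-y)/\sqrt2$.

Then $0\in\Omega$, and the $k$th component of (1) is $k^{-1}$ times the sequence (15). Consequently,
$$(\log j_k)^s\|Gw_{j_k}\|\gtrsim k^{-1}(\rho_1p_1^s)^ke^{-K\sqrt k}\longrightarrow\infty.\qquad\square$$

The matching upper bound allows nonlinear $M$ and arbitrary $C,Q,A,B$.

**Theorem 7.** *Let the data be as in Section 1, with $\Omega\ne\emptyset$, and let $\{w_n\}$ be generated by (1). Assume (2) and $(V_p)$.*

*(a) If $p=1$, then $r(w_n)=O(n^{-\theta/24})$.*

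*(b) If $1<p\le\infty$, then $r(w_n)=O((\log n)^{-s})$ for every $s<\kappa_p$.*

*If also $\sum\alpha_n=\infty$, then in both cases $w_n$ converges strongly to the unique $\tilde w\in\Omega$ with $\langle(T-\gamma f)\tilde w,w-\tilde w\rangle\ge0$ for all $w\in\Omega$.*

*Proof.* First, we remove the viscosity term. Fix $u\in\Omega$. Since $\|I-\alpha_nT\|^2\le1-2\alpha_n\bar\gamma+\alpha_n^2\|T\|^2$, for large $n$ we have $\|I-\alpha_nT\|+\alpha_n\gamma\alpha\le1-c\alpha_n$. Hence
$$\|w_{n+1}-u\|\le(1-c\alpha_n)\|w_n-u\|+\alpha_n\|\gamma f(u)-Tu\|,$$
and $\{w_n\}$ is bounded.

Fix a large $n$, and put $N=\lfloor n^{\theta/3}\rfloor$ and $J=J_{\lambda_n}$. Starting from $z_{n-N}=w_{n-N}$, define for all $j\ge n-N$
$$v_j=Jz_j,\qquad g_j=Gv_j,\qquad z_{j+1}=R_jv_j.$$
By (2) and (5), $\|w_{j+1}-R_jJw_j\|\lesssim Nn^{-\theta}$ for $n-N\le j<n$. The maps $R_jJ$ are nonexpansive, so $\|w_n-z_n\|\lesssim1/N$. Furthermore,
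$$\|z_{j+1}-u\|^2\le\|z_j-u\|^2-c\|z_j-v_j\|^2-\gamma_j(2-\gamma_j)\|g_j\|^2.$$
Thus $\|g\|_2\lesssim1$, and $\|z_j-v_j\|+\|g_j\|\lesssim N^{-1/2}$ for some $j\in[n-N,n)$.

Renumber $z,v,g$ and the step sizes so that this index is $0$, and discard the earlier terms. As $r$ is Lipschitz, $r(w_n)\le\sup_{j\ge0}r(z_j)+O(1/N)$. Every $R_jJ$ moves $z_0$ by $O(N^{-1/2})$, so
$$\|z_j-z_0\|+\|g_j\|\lesssim(j+1)N^{-1/2}.\tag{16}$$

Next, we change variables. For $0\le t\le1$ put $\omega=\sqrt{(2/\gamma_--t)(2/\gamma_+-t)}$. To vectors $g,e\in H_3$ associate
$$\varphi=\frac{2g-(t+\omega)e}{2\sqrt\omega},\qquad\psi=\frac{2g-(t-\omega)e}{2\sqrt\omega}.\tag{17}$$
This linear change is invertible, and
$$e=(\psi-\varphi)/\sqrt\omega,\qquad\|\psi\|^2-\|\varphi\|^2=\langle2g-te,e\rangle.\tag{18}$$
Applied to $g_j$ and $e_j=\gamma_jg_j$, it gives
$$\|\psi_j\|\asymp\|g_j\|,\qquad\varphi_j=\sigma_j\psi_j,\qquad\sigma_j=\frac{2/\gamma_j-t-\omega}{2/\gamma_j-t+\omega}.\tag{19}$$
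Here $\sigma_j$ is a bi-Lipschitz function of $\gamma_j$. In this proof we take $t=1$, so $|\sigma_j|\le\rho:=\rho_{2\beta}$.

Define $\Phi(z,\varphi)=(z^+,\psi)$ on $H\times H_3$ as follows. Put $v=Jz$ and $g=Gv$, solve the first equation of (17) for $e$, read $\psi$ from the second, and set $z^+=P_S(v-G^*e)$. The map $\Phi$ does not depend on $j$. It satisfies $\Phi(u,0)=(u,0)$ and $\Phi(z_j,\sigma_j\psi_j)=(z_{j+1},\psi_j)$.

Let $\Delta$ denote the difference between the values of a quantity at two arguments of $\Phi$. By $\|G\|\le1$ and (18),
$$\|\Delta(v-G^*e)\|^2\le\|\Delta v\|^2-\|\Delta\psi\|^2+\|\Delta\varphi\|^2.$$
Together with (4) and firm nonexpansiveness of $P_S$, this gives
$$\|\Delta z^+\|^2+\|\Delta\psi\|^2+c\|\Delta(z-v)\|^2+\|\Delta(v-G^*e-z^+)\|^2\le\|\Delta z\|^2+\|\Delta\varphi\|^2.\tag{20}$$
Since $z-z^+=(z-v)+G^*(\psi-\varphi)/\sqrt\omega+(v-G^*e-z^+)$, we also have, with a smaller $c$,
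$$\|\Delta z^+\|^2+c\|\Delta(z^+-z)\|^2\le\|\Delta z\|^2+2\|\Delta\varphi\|^2.\tag{21}$$

Next, we estimate the response to a small input. Let $\|\tilde\varphi\|_2\lesssim1$ and $\|\tilde\varphi\|_\infty\le\eta$, where $\eta\ge N^{-1/2}$ is small. Define the output $\tilde\psi$ by $\tilde z_0=z_0$ and $(\tilde z_{j+1},\tilde\psi_j)=\Phi(\tilde z_j,\tilde\varphi_j)$. Comparing with $(u,0)$ in (20) shows that $\{\tilde z_j\}$ is bounded uniformly in $n$, and that
$$\|\tilde\psi_j\|^2\le\|\tilde z_j-u\|^2-\|\tilde z_{j+1}-u\|^2+\eta^2.$$
Also $\|\tilde z_1-\tilde z_0\|\lesssim\|z_0-v_0\|+\|g_0\|+\|\tilde\varphi_0\|\lesssim\eta$. By (21), Lemma 3 applies with a constant multiple of $\eta$. We obtain
$$\sup_j\|\tilde z_{j+1}-\tilde z_j\|+\|\tilde\psi\|_\infty^2\lesssim\eta\sqrt{\log(1/\eta)}.\tag{22}$$

By (5), $r(z_j)\lesssim\|z_j-v_j\|+\|g_j\|\lesssim\|z_{j+1}-z_j\|+\|g_j\|$. So (22), applied to the input $\sigma\psi$, shows that for small $\eta\ge N^{-1/2}$,
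$$\|\psi\|_\infty\le\eta\quad\Longrightarrow\quad r(w_n)\lesssim\eta\sqrt{\log(1/\eta)}.\tag{23}$$
It remains to bound $\|\psi\|_\infty$.

Suppose that $1\le p\le2$. For $j<0$, extend $g,e,\varphi,\psi$ by zero and $\sigma$ by $\sigma_0$. Apply (20) to $(z_{j+h},\varphi_{j+h})$ and $(z_j,\varphi_j)$, and sum over $j\ge0$. Using (16) for the initial term and the negative indices, we get
$$\|\delta_h\psi\|_2^2\le\|\delta_h(\sigma\psi)\|_2^2+O(h^3/N).\tag{24}$$
This implies (7). By $(V_p)$, $\|\delta_1\sigma\|_p\to0$ as $n\to\infty$, so Lemma 4 applies. For $p=1$, it gives with (23) that $r(w_n)\lesssim N^{-1/8}\lesssim n^{-\theta/24}$. For $1<p\le2$ it gives (b), since $s<\kappa_p$ is arbitrary.

Suppose that $p>2$. Let $\psi^0=0$, and let $\psi^{i+1}$ be the output for the input $\sigma\psi^i$. Since $\psi$ is the output for $\sigma\psi$, summing (20) gives $\|\psi-\psi^{i+1}\|_2\le\rho\|\psi-\psi^i\|_2$. Thus
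$$\|\psi-\psi^i\|_2\le\rho^i\|\psi\|_2,\qquad\|\psi^i\|_2\le2\|\psi\|_2.$$
Fix $p_1>2$ and $0<\varepsilon<1$, and define $k$ by (11). For small $\eta$, (22) implies $\|\tilde\psi\|_\infty\le\eta^{1/p_1}$. For $i\le k$, the numbers $\eta_i=N^{-p_1^{-i}/2}$ lie between $N^{-1/2}$ and $e^{-(\log N)^\varepsilon/2}$. Induction therefore gives $\|\psi^i\|_\infty\le\eta_i$ for $i\le k$, provided $n$ is large. Hence
$$\|\psi\|_\infty\lesssim\rho^k+\eta_k\lesssim(\log N)^{-(1-\varepsilon)\log(1/\rho)/\log p_1}.$$
Taking $p_1-2$ and $\varepsilon$ small and using (23) completes the proof of (b).

Finally, strong convergence follows by the usual argument. The point $\tilde w$ exists and is unique because $T-\gamma f$ is Lipschitz and strongly monotone. Since $r(w_n)\to0$, demiclosedness of $I-J_\beta$ places every weak cluster point of $\{w_n\}$ in $\Omega$. So $b_n=\langle\gamma f(\tilde w)-T\tilde w,w_{n+1}-\tilde w\rangle$ has $\limsup b_n\le0$. Firm nonexpansiveness of $P_S$ gives, for large $n$,
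$$\|w_{n+1}-\tilde w\|^2\le(1-c\alpha_n)\|w_n-\tilde w\|\,\|w_{n+1}-\tilde w\|+\alpha_nb_n.$$
Therefore $\|w_{n+1}-\tilde w\|^2\le(1-c\alpha_n)\|w_n-\tilde w\|^2+2\alpha_nb_n$, and $\sum\alpha_n=\infty$ forces $w_n\to\tilde w$. $\square$

Define the *critical exponent* of a class of problems and parameters as the supremum of those $s$ for which every member satisfies $r(w_n)=O((\log n)^{-s})$. Since $\kappa_p(\lambda)\to\kappa_p$ as $\lambda\to2\beta$, the two theorems combine as follows.

**Corollary 8.** *Fix $0<\gamma_-<\gamma_+<2$ and $1<p\le\infty$. The class defined by $\Omega\neq\emptyset$, (2), and $(V_p)$, with $[\lambda_-,\lambda_+]\subset(0,2\beta)$ arbitrary, has critical exponent $\kappa_p$. The exponent is unchanged if we also require that $M$ be linear, that $\lambda_n$ be constant, and that $\alpha_n=1/(n+2)$. In that case every hypothesis of [3, Theorem 6] other than $(V_1)$ holds.*

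Without constraints, the exponent in Theorem 6 is also exact for each fixed $\lambda\ge\beta$ when $p\le 2$.

**Corollary 9.** *Fix $0<\gamma_-<\gamma_+<2$, $\beta\le\lambda<2\beta$, and $1<p\le2$. The class defined by $\Omega\ne\emptyset$, (2), $(V_p)$, $S=H$, and $\lambda_n=\lambda$ has critical exponent $\kappa_p(\lambda)$.*

*Proof.* Theorem 6 shows that the exponent is at most $\kappa_p(\lambda)$. For the converse, keep the notation of the preceding proof. By (24) and (8) with $h=1$, both $\|\delta_1\psi\|_2$ and $\|\delta_1\varphi\|_2$ are $O(\|(\delta_1\sigma)\psi\|_2+N^{-1/2})$. The same bound then holds for $\|\delta_1g\|_2$.

Put $\nu=2\beta/\lambda-1\in(0,1]$. Let $\hat\varphi,\hat\psi,\hat\sigma$ be given by (17) and (19) with $t=1-\nu$, so that $|\hat\sigma_j|\le\rho_\lambda$. Since $\|\hat\psi_j\|\asymp\|\psi_j\|$ and $|\hat\sigma_{j+1}-\hat\sigma_j|\asymp|\sigma_{j+1}-\sigma_j|$, we have
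$$\|\delta_1g\|_2\lesssim\|(\delta_1\hat\sigma)\hat\psi\|_2+N^{-1/2}.\tag{25}$$

Write $\delta=\delta_h$. As $z_{j+1}=v_j-G^*e_j$, (4) gives for $j\ge0$
$$\begin{aligned}\|\delta v_{j+1}\|^2&\le\|\delta v_j-G^*\delta e_j\|^2-\nu\|\delta(v_{j+1}-v_j)+G^*\delta e_j\|^2\\&\le\|\delta v_j\|^2-\langle2\delta g_j-t\,\delta e_j,\delta e_j\rangle-2\nu\langle\delta(g_{j+1}-g_j),\delta e_j\rangle.\end{aligned}$$
The second step uses $t\ge0$ and $\|G\|\le1$. Put $X=\|\delta\hat\varphi\|_2$ and $Y=\|\delta\hat\psi\|_2$. Summing over $j$ and using (16) and (18), we obtain
$$Y^2\le X^2+K\|\delta_1g\|_2(X+Y)+Kh^3/N.$$
Hence $Y\le X+K\|\delta_1g\|_2+(Kh^3/N)^{1/2}$. By (25), the pair $\hat\psi,\hat\sigma$ satisfies (7). Lemma 4(b) with $\rho=\rho_\lambda$, followed by (23), finishes the proof. $\square$

*Remark 10.* For a fixed $\lambda$ outside the setting of Corollary 9, we have shown only that the critical exponent lies in $[\kappa_p,\kappa_p(\lambda)]$. We do not decide the endpoint $s=\kappa_p$, and the polynomial exponent in Theorem 7(a) has not been optimized.
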